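# Inequality measures and the equitable locations they miss

Claude

*Autonomous unpublished manuscript*

**Abstract** A mean-equity model replaces the distribution of client outcomes with its mean and one or a few further criteria. Conditions under which such a model returns only equitably efficient locations are known. We ask how much it can miss. The distortion of a model is the worst-case factor within which its solutions equitably dominate all feasible locations. For m clients with nonnegative outcomes, the consistent bicriteria model has distortion about m/2 with the mean absolute difference and about √m/2 with the maximum semideviation, while the best possible value is asymptotically (m/4)^{1/3}. For any number of criteria we find the least distortion in two classes of models. The value is exact for weighted problems whose worst outcome is shared by at least a given fraction of the demand, and correct to within 1 for unweighted problems. For fixed ε and growing m, distortion 1+ε requires asymptotically ln m/(2 ln(1+2ε)) consistent, homogeneous and translation invariant measures, but only ln m/(2 arcosh(1+ε)) criteria obeying the weak principle of transfers. In metric problems, the least distortion with one measure of the former kind is bounded for one facility, of order log m/log log m for two, and of order m^{1/3} for three to m/4 facilities.

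**Keywords** Location · Multiple criteria · Equity · Inequality measures · Majorization · Approximation

## 1 Introduction

Equity in facility location is most often handled by minimizing an inequality measure along with the mean distance (Mandell 1991; Marsh and Schilling 1994). The preferences behind this practice are described by equitable dominance, which combines outcome minimization with impartiality and the Pigou–Dalton principle of transfers (Kostreva and Ogryczak 1999). Ogryczak (2009) showed how to reconcile the two. If a translation invariant measure is convex, positively homogeneous and bounded by the maximum upper semideviation, then its sum with the mean is consistent with equitable dominance. Apart from ties, the resulting bicriteria model generates only equitably efficient locations. He verified this, after suitable scaling, for nine basic measures.

That result gives little guidance on which of the nine to use. Moreover, as Ogryczak noted, some equitably efficient locations may never be generated. We ask how serious this omission is and which measure makes it smallest. Roughly, a model has *distortion* at most $K$ if every attainable outcome vector, multiplied by $K$, is equitably dominated by a solution of the model. Each symmetric monotone norm of the outcomes is then minimized to within the factor $K$ by some solution.

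The closest earlier results come from approximate majorization. With $m$ clients, it suffices to control the sums of the $k$ largest outcomes for $k$ on a geometric grid (Goel and Meyerson 2006; Chakrabarty and Swamy 2019). This yields distortion $1+\varepsilon$ with $O(\varepsilon^{-1}\log m)$ criteria. Perny et al. (2013) and Gupta et al. (2023) studied how many *solutions* are needed to approximate equitable preferences, whereas we count *criteria*, fixed before the problem is known. Objective reduction methods (Brockhoff and Zitzler 2009; Lindroth et al. 2010) choose criteria for a given problem. Hack et al. (2022) showed that majorization on the probability simplex has order dimension $m-1$, which concerns the case of no distortion at all. We are not aware of earlier results identifying the optimal criteria when distortion is allowed.

We solve this problem for models made of the mean and $r$ further criteria. Suppose that outcomes are nonnegative and that the worst outcome is always shared by at least a fraction $w$ of the demand. Among consistent, positively homogeneous and translation invariant measures, conditional semideviations are optimal, and the least distortion is the root of

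$$K(2K-1)^{2r}=1/w. \tag{1}$$

Among all criteria obeying the weak principle of transfers, the least distortion is the root of

$$\operatorname{arcosh}\sqrt K+r\operatorname{arcosh}K=\operatorname{arcosh}(1/\sqrt w). \tag{2}$$

It is attained by convex and consistent criteria, obtained by putting a complex tolerance level into the usual minimization formula for the conditional mean. They reduce the factor $\varepsilon^{-1}$ of the geometric grid to the optimal $\varepsilon^{-1/2}$.

Section 2 defines the distortion. Equations (1) and (2) are derived in Sects. 3 and 4, together with their unweighted versions. In Sect. 5 the outcomes are distances to the nearest facility in a metric space, and the cases of one, two and three facilities turn out to be essentially different.

## 2 Mean-equity models and their distortion

A generic location problem consists of finitely many clients with positive weights $\bar v_i$ summing to 1 and a finite set of location patterns. Each pattern generates a vector $\mathbf y\ge 0$ of outcomes to be minimized. We write $\mu(\mathbf y)$ for the mean and $\mathbf e$ for the vector of ones.

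The absolute Lorenz curve $L_{\mathbf y}(\beta)$, $0\le\beta\le1$, is the weighted total of the outcomes in the worst served fraction $\beta$ of the demand. It is concave and nondecreasing, with $L_{\mathbf y}(0)=0$ and $L_{\mathbf y}(1)=\mu(\mathbf y)$. For $m$ unweighted clients, $\bar\theta_k(\mathbf y)=mL_{\mathbf y}(k/m)$ is the sum of the $k$ largest outcomes.

Let $E_{\mathbf y}(t)=\sum_i\bar v_i(y_i-t)_+$. Weak equitable dominance $\mathbf z\preceq_e\mathbf y$ is equivalent to $L_{\mathbf z}\le L_{\mathbf y}$, and also to $E_{\mathbf z}\le E_{\mathbf y}$ (Ogryczak 2009, Theorem 2). The two functions are linked by the formula (Rockafellar and Uryasev 2000; Ogryczak and Ruszczyński 2002)

$$L_{\mathbf y}(\beta)=\min_{t\ge0}\{t\beta+E_{\mathbf y}(t)\}. \tag{3}$$

We work with two domains of outcomes, each having a resolution $w$ and a set of levels $B$.

- The *unweighted domain* $U_m=R^m_+$, $m\ge2$, has $w=1/m$ and $B=\{1/m,2/m,\dots,1\}$.
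- The *weighted domain* $W_w$, $0<w<1$, consists of all finite distributions of nonnegative outcomes whose largest value has weight at least $w$. Here $B=[w,1]$. Its Lorenz curves are exactly the concave, nondecreasing, piecewise linear functions that start at the origin and are linear on $[0,w]$.

Note that $W_w$ covers every problem with all $\bar v_i\ge w$, so $U_m\subset W_{1/m}$. In both domains it is enough to compare Lorenz curves on $B$.

For $\beta\in B$, let $\mathbf 1_\beta$ equal 1 on a fraction $\beta$ of the demand and 0 elsewhere. For $s,t\ge0$, let $\mathbf y^{s,t}=t\mathbf e+(s/w)\mathbf 1_w$. The Lorenz curve of this vector equals $s+t\gamma$ for $w\le\gamma\le1$.

A *criterion* $C$ is a real function of the distribution of outcomes. It is *equitably consistent* if $\mathbf z\preceq_e\mathbf y$ implies $C(\mathbf z)\le C(\mathbf y)$. It is *Schur-convex* if this implication holds whenever $\mu(\mathbf z)=\mu(\mathbf y)$. The latter is the weak principle of transfers, which is satisfied by the usual absolute and relative inequality measures.

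We call an inequality measure $\varrho\ge0$ *regular* if it is translation invariant and positively homogeneous, and $\mu+\varrho$ is equitably consistent. Convexity is not required. An example is the conditional semideviation (Ogryczak and Zawadzki 2002)

$$\Delta_\beta(\mathbf y)=L_{\mathbf y}(\beta)/\beta-\mu(\mathbf y).$$

A *model* is the multiple criteria minimization of $\mathbf C=(C_0,C_1,\dots,C_r)$, where $C_0=\mu$ and $r\ge1$. It is *regular* if $C_j=\mu+\varrho_j$ with regular measures $\varrho_1,\dots,\varrho_r$. For $r=1$ this is the mean-underachievement model of Ogryczak (2009). A *solution set* contains one pattern for each nondominated attainable value of $\mathbf C$.

**Definition 1** *The distortion of a model on a class of problems is the infimum of the numbers $K\ge1$ with the following property. In every problem of the class, for every attainable $\mathbf y$, every solution set contains a pattern whose outcome vector $\mathbf z$ satisfies $\mathbf z\preceq_eK\mathbf y$. The distortion on all generic problems with outcomes in the given domain is denoted by $K(\mathbf C)$.*

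**Example 1** Consider 1000 unweighted clients and two locations with outcomes $\mathbf y=(2,\dots,2)$ and $\mathbf z=(1000,0,\dots,0)$. Both are equitably efficient. The mean absolute difference $D(\mathbf y)=\frac1{2m^2}\sum_{i,j}|y_i-y_j|$ is regular, and the criteria $(\mu,\mu+D)$ take the values $(2,2)$ at $\mathbf y$ and $(1,1.999)$ at $\mathbf z$. The model therefore discards $\mathbf y$, although its worst outcome is 500 times smaller.

A *witness for $K$* is a triple $(\mathbf z,\mathbf y,\beta)$ with $\mathbf y\ne0$, $\beta\in B$,

$$\mathbf C(\mathbf z)\le\mathbf C(\mathbf y)\quad\text{and}\quad L_{\mathbf z}(\beta)\ge KL_{\mathbf y}(\beta).$$

Since the mean is one of the criteria, every witness satisfies

$$L_{\mathbf z}(\beta)\le\mu(\mathbf z)\le\mu(\mathbf y)\le L_{\mathbf y}(\beta)/\beta,\quad\text{so that}\quad K\le1/\beta. \tag{4}$$

**Lemma 1** *The distortion $K(\mathbf C)$ is the supremum of the numbers having a witness. If all criteria are equitably consistent, it suffices to consider witnesses of the form $(c\mathbf 1_\beta,\mathbf y^{s,t},\beta)$.*

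*Proof* For each attainable $\mathbf y$, a solution set contains some $\mathbf z$ with $\mathbf C(\mathbf z)\le\mathbf C(\mathbf y)$, and $\mathbf y=0$ forces $\mathbf z=0$. Hence the supremum is an upper bound. Conversely, given a witness, the problem with just the two patterns $\mathbf z$ and $\mathbf y$ has $\{\mathbf z\}$ as a solution set. In the weighted domain, the two distributions can be realized on common clients by taking product weights.

For the second claim, let $c=L_{\mathbf z}(\beta)/\beta$, let $t$ attain the minimum in (3), and let $s=E_{\mathbf y}(t)$. Then $c\mathbf 1_\beta\preceq_e\mathbf z$ and $\mathbf y\preceq_e\mathbf y^{s,t}$, and both Lorenz values at $\beta$ are unchanged. □

To pass from weighted to unweighted problems, let $\hat{\mathbf y}\in U_m$ be the nonincreasing vector whose Lorenz curve agrees with $L_{\mathbf y}$ at the multiples of $1/m$. The map $\mathbf y\mapsto\hat{\mathbf y}$ preserves the mean and the relation $\preceq_e$, and it commutes with translation and scaling. Thus $\mathbf C(\hat{\mathbf y})$ extends a model from $U_m$ to any $W_w$, preserving both regularity and Schur-convexity. We call a witness for $K$ *separated* if $\beta=w$ or $\beta\ge Kw$.

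**Lemma 2** *Let $\mathbf C$ be a model on $U_m$ and let $1\le k<m$ be an integer. If the extension to $W_{k/m}$ has a witness for $K\ge1$, then $K(\mathbf C)\ge Kk/(k+1)$. If $k=1$ and the witness is separated, then $K(\mathbf C)\ge K-1$.*

*Proof* Let $n=\lfloor m\beta\rfloor\ge k$. By concavity of $L_{\mathbf z}$ and monotonicity of $L_{\mathbf y}$, the triple $(\hat{\mathbf z},\hat{\mathbf y},n/m)$ is a witness for $Kn/(m\beta)$. Here $n/(m\beta)\ge n/(n+1)\ge k/(k+1)$. In the separated case with $k=1$, either $m\beta=n=1$, or $m\beta\ge K$ and hence $n/(m\beta)\ge1-1/K$. □

## 3 Optimal inequality measures

For a regular measure $\varrho$, put

$$C=\mu+\varrho,\qquad g(\beta)=C(\mathbf 1_\beta),\qquad \kappa=w/g(w).$$

We call $\kappa$ the *level* of $\varrho$. For $\beta\le\beta'$ we have $(\beta/\beta')\mathbf 1_{\beta'}\preceq_e\mathbf 1_\beta\preceq_e\mathbf 1_{\beta'}$. Hence $g$ is nondecreasing and $g(\beta)/\beta$ is nonincreasing. As $g(1)=1$, it follows that $w\le\kappa\le1$. Using also translation invariance and homogeneity, we obtain

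$$C(c\mathbf 1_\beta)=c\,g(\beta)\le c\min\{1,\beta/\kappa\},\qquad C(\mathbf y^{s,t})=t+s/\kappa. \tag{5}$$

The mean itself has level 1, and $\Delta_\kappa$ has level $\kappa$ for $w\le\kappa\le1$.

**Theorem 1** *In either domain, a regular bicriteria model satisfies*

$$1/g(w)\le K(\mathbf C)\le\max\{1/g(w),\,g(w)/w\}.$$

*Proof* The triple $(\mathbf 1_w,g(w)\mathbf e,w)$ is a witness for $1/g(w)$. Now let $(c\mathbf 1_\beta,\mathbf y^{s,t},\beta)$ be a witness for $K$. If $\beta\ge\kappa$, then $K\le1/\kappa=g(w)/w$ by (4). If $\beta<\kappa$, then $c\,g(w)\le c\,g(\beta)\le t+s/\kappa\le(s+t\beta)/\beta$, so $K\le1/g(w)$. □

The next result shows that conditional semideviations are at least as good as any regular measures with the same levels.

**Theorem 2** *Let a regular model on $W_w$ have levels $1=\kappa_0\ge\kappa_1\ge\dots\ge\kappa_r$, and let*

$$\Phi=\max\Big\{\frac{\kappa_r}{w},\ \max_{1\le j\le r}\frac{1+\sqrt{\kappa_{j-1}/\kappa_j}}2\Big\}.$$

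*Then the model has a separated witness for $\Phi$, so $K(\mathbf C)\ge\Phi$. If $\varrho_j=\Delta_{\kappa_j}$ for all $j$, then $K(\mathbf C)=\Phi$.*

*Proof* By (5), the triple $((\kappa_r/w)\mathbf 1_w,\mathbf e,w)$ is a separated witness for $\kappa_r/w$.

Next fix $j$ and put $a=\kappa_j$, $b=\kappa_{j-1}$ and $q=\sqrt{b/a}$. Take $\beta=\sqrt{ab}=qa$, $\mathbf z=(1+q)\mathbf 1_\beta$ and $\mathbf y=\mathbf y^{\beta,1}$. Then $C_i(\mathbf y)=1+\beta/\kappa_i$ for $i=0,\dots,r$. Each level satisfies $\kappa_i\le a$ or $\kappa_i\ge b$, and (5) gives

$$C_i(\mathbf z)\le1+\beta/a\le C_i(\mathbf y)\quad\text{if }\kappa_i\le a,$$

$$C_i(\mathbf z)\le(\beta+b)/\kappa_i\le C_i(\mathbf y)\quad\text{if }\kappa_i\ge b.$$

Since $L_{\mathbf z}(\beta)=(1+q)\beta$ and $L_{\mathbf y}(\beta)=2\beta$, we have a witness for $(1+q)/2$. It is separated because $\beta\ge qw$. This proves the first claim.

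For conditional semideviations, $\mathbf C(\mathbf z)\le\mathbf C(\mathbf y)$ means that $L_{\mathbf z}\le L_{\mathbf y}$ at every $\kappa_j$. For $w\le\beta\le\kappa_r$ we then have

$$L_{\mathbf z}(\beta)\le L_{\mathbf y}(\kappa_r)\le(\kappa_r/w)L_{\mathbf y}(\beta).$$

Now let $a<\beta<b$, with $a,b,q$ as above. By (3), there are $s,t\ge0$ such that $L_{\mathbf y}(\gamma)\le s+t\gamma$ for all $\gamma$, with equality at $\beta$. Put $X=\beta/a-1$ and $Y=b/\beta-1$. Concavity and monotonicity of $L_{\mathbf z}$ yield

$$L_{\mathbf z}(\beta)\le\min\Big\{\frac\beta a(s+ta),\ s+tb\Big\}=s+t\beta+\min\{sX,t\beta Y\}.$$

Averaging the two terms of the last minimum with weights $Y/(X+Y)$ and $X/(X+Y)$ gives

$$\min\{sX,t\beta Y\}\le\frac{XY}{X+Y}(s+t\beta)\le\frac{\sqrt{XY}}2(s+t\beta).$$

Finally, $(1+\sqrt{XY})^2\le(1+X)(1+Y)=q^2$. Hence $L_{\mathbf z}(\beta)\le\frac{1+q}2L_{\mathbf y}(\beta)$. □

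**Corollary 1** *The least distortion of a regular model with $r$ measures on $W_w$ is the root $K_r(w)>1$ of (1). It is attained by the conditional semideviations with levels $\kappa_j=(2K_r(w)-1)^{-2j}$, $j=1,\dots,r$.*

*Proof* For any levels,

$$\frac1w=\frac{\kappa_r}w\prod_{j=1}^r\frac{\kappa_{j-1}}{\kappa_j}\le\Phi(2\Phi-1)^{2r}.$$

The stated levels make all terms in the definition of $\Phi$ equal to $K_r(w)$. □

Table 1 applies these results to the nine measures of Ogryczak (2009, Table 1), each multiplied by the coefficient $\alpha$ with which it was proved consistent there. The first seven rows follow from Theorem 1. The last two follow from Theorem 2 and Lemma 2, and show upper bounds that exceed the true values by at most 1.

**Table 1** Distortion of the model $(\mu,\mu+\alpha\varrho)$ on $U_m$, $m\ge4$

| Measure | $\alpha$ | $g(1/m)$ | Distortion |
|---|---|---|---|
| Mean absolute difference | $1$ | $(2m-1)/m^2$ | $m^2/(2m-1)$ |
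| Mean absolute semideviation | $1$ | $(2m-1)/m^2$ | $m^2/(2m-1)$ |
| Mean absolute deviation | $1/2$ | $(2m-1)/m^2$ | $m^2/(2m-1)$ |
| Standard deviation | $1/\sqrt{m-1}$ | $2/m$ | $m/2$ |
| Maximum absolute deviation | $1/(m-1)$ | $2/m$ | $m/2$ |
| Maximum absolute difference | $1/m$ | $2/m$ | $m/2$ |
| Standard upper semideviation | $1$ | $1/m+(m-1)/m^{3/2}$ | within 1 of $\sqrt m$ |
| Maximum upper semideviation | $1$ | $1$ | $(1+\sqrt m)/2$ |
| Conditional $k/m$-semideviation | $1$ | $1/k$ | $\max\{k,(1+\sqrt{m/k})/2\}$ |

By (4), the mean alone guarantees the factor $m$. The first six measures thus improve the worst case only by a factor of about 2. For a million clients they have distortion about 500,000. The median–center model has about 500, while the mean paired with the average of the 63 worst outcomes has less than 64.

## 4 Optimal criteria without translation invariance

For a complex number $\omega$ with positive real and imaginary parts, define

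$$C_\omega(\mathbf y)=\min_{t\ge0}\,|t\omega+E_{\mathbf y}(t)|. \tag{6}$$

For real $\omega\in(0,1]$, this expression would reduce to (3). As $\operatorname{Re}\omega>0$, the modulus $|t\omega+s|$ increases with $s\ge0$. Hence $C_\omega$ is equitably consistent, and

$$C_\omega(\mathbf y)=\min\Big\{\Big|t\omega+\sum_i\bar v_id_i\Big|:\ t\ge0,\ d_i\ge0,\ d_i\ge y_i-t\ \text{ for all } i\Big\}.$$

It follows that $C_\omega$ is convex and positively homogeneous. It can be implemented directly for a weighted problem, with linear inequalities and one three-dimensional second order cone constraint.

**Theorem 3** *Let $K=K^*_r(w)>1$ be the root of (2). Every model on $W_w$ with Schur-convex criteria $C_1,\dots,C_r$ has a separated witness for $K$, and hence distortion at least $K$. Distortion $K$ is attained by the criteria $C_j=C_{\omega_j}$, where*

$$\omega_j=1-\sqrt{1-w}\;\frac{\sinh x_j-\mathrm i}{\cosh x_j},\qquad x_j=2\operatorname{arcosh}\sqrt K+(2j-1)\operatorname{arcosh}K.$$

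*Proof* Put $\varphi=\operatorname{arcosh}\sqrt K$, $\psi=\operatorname{arcosh}K$, $a=\varphi+r\psi$ and $\lambda=\sqrt{1-w}$. Equation (2) says that $\lambda=\tanh a$.

*Lower bound.* For $i=0,\dots,r$, let

$$\xi_i=\varphi+i\psi,\qquad\beta_i=1-\lambda\tanh\xi_i,\qquad c_i=\frac K{\cosh\xi_i},$$

$$\ell_i(\gamma)=\cosh\xi_i-(1-\gamma)\frac{\sinh\xi_i}\lambda.$$

Then $w=\beta_r<\dots<\beta_0<1$ and $c_i\le\sqrt K$. Each affine function $\ell_i$ is increasing, with $\ell_i(0)\ge0$ and $\ell_i(1)\ge\sqrt K$. Moreover, $\ell_i(\beta_k)=\cosh((i-k)\psi)/\cosh\xi_k$, so that

$$\ell_i(\beta_i)=c_i/K\le1,\qquad\ell_i(\beta_k)\ge c_k\quad\text{for }k\ne i. \tag{7}$$

Let $\mathbf y^i\in W_w$ have the Lorenz curve equal to $\min\{\ell_i,\sqrt K\}$ on $[w,1]$ and linear on $[0,w]$. This curve is concave because $\ell_i(0)\ge0$.

Let $\mathbf z^i\in W_w$ have as its Lorenz curve the polygonal line through $(0,0)$, $(\beta_i,c_i)$ and $(1,\sqrt K)$. This line is nondecreasing, and it is concave because $c_i\ge\ell_i(\beta_i)\ge\beta_i\ell_i(1)\ge\beta_i\sqrt K$.

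All these distributions have mean $\sqrt K$. By (7), the concave curve $L_{\mathbf y^i}$ lies on or above the vertices of $L_{\mathbf z^k}$ for $k\ne i$. Thus

$$\mathbf z^k\preceq_e\mathbf y^i\ \text{ for }k\ne i,\qquad L_{\mathbf z^i}(\beta_i)=KL_{\mathbf y^i}(\beta_i).$$

We now use the argument behind the standard example of Dushnik and Miller (1941). No Schur-convex criterion $C$ can satisfy $C(\mathbf z^i)>C(\mathbf y^i)$ for two different indices $i$ and $k$, since this would give

$$C(\mathbf z^i)>C(\mathbf y^i)\ge C(\mathbf z^k)>C(\mathbf y^k)\ge C(\mathbf z^i).$$

There are $r+1$ indices and only $r$ criteria besides the mean. Hence $\mathbf C(\mathbf z^i)\le\mathbf C(\mathbf y^i)$ for some $i$, and $(\mathbf z^i,\mathbf y^i,\beta_i)$ is a witness for $K$.

This witness is separated. Indeed, $\beta_r=w$, while for $i<r$ the equality $\ell_r(0)=0$ and (7) give $\beta_i/w=\ell_r(\beta_i)/\ell_r(\beta_r)\ge Kc_i/c_r\ge K$.

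*Upper bound.* For any real affine function $\ell(\gamma)=s+t\gamma$ and any real $\beta$, we have $\ell(\omega)(\beta-\bar\omega)=\ell(\beta)(\beta-\bar\omega)-t|\beta-\omega|^2$. Therefore

$$\operatorname{Im}\big[\ell(\omega)(\beta-\bar\omega)\big]=\ell(\beta)\operatorname{Im}\omega. \tag{8}$$

Taking $t$ optimal in (6) for $\mathbf z$ and $s=E_{\mathbf z}(t)$, and using (3), we get

$$L_{\mathbf z}(\beta)\operatorname{Im}\omega\le|\beta-\omega|\,C_\omega(\mathbf z). \tag{9}$$

Suppose that $\mathbf C(\mathbf z)\le\mathbf C(\mathbf y)$, $\mathbf y\ne0$ and $w\le\beta\le1$. Let $t$ now attain the minimum in (3) for $\mathbf y$, and let $\ell(\gamma)=E_{\mathbf y}(t)+t\gamma$. Then

$$\ell(\beta)=L_{\mathbf y}(\beta),\qquad\ell(1)\ge\mu(\mathbf y)>0,\qquad|\ell(\omega_j)|\ge C_j(\mathbf y).$$

Put $u=1-\beta\in[0,\lambda^2]$ and $v=t/\ell(1)\in[0,1]$, so that $\ell(\gamma)=\ell(1)(1-v(1-\gamma))$. There are $\xi,\eta\in[0,a]$ with $\tanh\xi=u/\lambda$ and $\tanh\eta=v\lambda$.

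If $\xi+\eta\le2\varphi$, the mean suffices. Since $L_{\mathbf z}(\beta)\le\mu(\mathbf z)\le\ell(1)$,

$$\frac{L_{\mathbf z}(\beta)}{L_{\mathbf y}(\beta)}\le\frac1{1-uv}=\frac12\Big(1+\frac{\cosh(\xi+\eta)}{\cosh(\xi-\eta)}\Big)\le\frac{1+\cosh2\varphi}2=K.$$

Otherwise $2\varphi<\xi+\eta\le2\varphi+2r\psi$, and some $j$ satisfies $|x_j-\xi-\eta|\le\psi$. Let $V=\ell(\omega_j)(\beta-\bar\omega_j)$. By (8), (9) and $C_j(\mathbf z)\le|\ell(\omega_j)|$,

$$L_{\mathbf z}(\beta)/L_{\mathbf y}(\beta)\le|V|/\operatorname{Im}V.$$

The number $\zeta=1-\omega_j=\lambda(\sinh x_j-\mathrm i)/\cosh x_j$ has modulus $\lambda$. Hence

$$\frac V{\ell(1)}=(1-v\zeta)(\bar\zeta-u)=\bar\zeta+uv\zeta-u-v\lambda^2=\lambda\,\frac{\sinh(x_j-\xi-\eta)+\mathrm i\cosh(\xi-\eta)}{\cosh x_j\cosh\xi\cosh\eta}.$$

Consequently,

$$\Big(\frac{|V|}{\operatorname{Im}V}\Big)^2=1+\frac{\sinh^2(x_j-\xi-\eta)}{\cosh^2(\xi-\eta)}\le\cosh^2\psi=K^2.$$

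By Lemma 1, the distortion is at most $K$. □

**Corollary 2** *On $U_m$, the infimum of the distortion lies in $[K_r(1/m)-1,\,K_r(1/m)]$ for regular models, and in $[K_r^*(1/m)-1,\,K_r^*(1/m)]$ for models with Schur-convex criteria. Moreover, as $m\to\infty$:*

(i) *for fixed $r$, both infima are asymptotic to $(m/4^r)^{1/(2r+1)}$;*

(ii) *for fixed $\varepsilon>0$, the least $r$ permitting distortion at most $1+\varepsilon$ is asymptotic, respectively, to*

$$\frac{\ln m}{2\ln(1+2\varepsilon)}\qquad\text{and}\qquad\frac{\ln m}{2\operatorname{arcosh}(1+\varepsilon)}.$$

*Proof* The upper bounds hold because $U_m\subset W_{1/m}$. The lower bounds follow from Lemma 2 with $k=1$, applied to the separated witnesses of Theorems 2 and 3. Claim (i) then follows from (1) and (2), since $\operatorname{arcosh}x=\ln(2x)+o(1)$ as $x\to\infty$.

For (ii), solving (1) and (2) for $r$ with $K=1+\varepsilon$ and $w=1/m$ shows that the stated numbers suffice asymptotically. Conversely, let $k=\lceil\ln m\rceil$. By Lemma 2, distortion at most $1+\varepsilon$ forces $K_r(k/m)$, respectively $K_r^*(k/m)$, to be at most $(1+\varepsilon)(1+1/k)$. Solving for $r$ again gives the same asymptotics, because $k\to\infty$ and $\ln(m/k)\sim\ln m$. □

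For small $\varepsilon$, the two denominators in (ii) behave like $4\varepsilon$ and $\sqrt{8\varepsilon}$. The gap is due to translation invariance alone. Indeed, normalize $C_\omega$ so that $C_\omega(\mathbf e)=1$. Since $\mu(\mathbf y)\mathbf e\preceq_e\mathbf y$, the measure $C_\omega-\mu$ is nonnegative, and it has every other property of a regular measure.

Table 2 compares the two optima with the usual grid estimate, which bounds the distortion by the ratio of consecutive levels and so asks for $K^{r+1}\ge1/w$.

**Table 2** Number $r$ of criteria, besides the mean, giving distortion at most $K$ on $W_w$ with $w=10^{-6}$

| | $K=2$ | $K=1.1$ | $K=1.01$ |
|---|---|---|---|
| Usual grid estimate | 19 | 144 | 1388 |
| Minimum for regular measures | 6 | 38 | 349 |
| Minimum for Schur-convex criteria | 6 | 17 | 54 |

Both optimal models can be regularized as in Ogryczak (2009), so that all their solutions are equitably efficient. The criterion $\mu+D=2\int_0^1L(\beta)\,d\beta$ strictly decreases under strict equitable dominance and does not exceed $2\mu$. Replace each normalized $C_j$, $j\ge1$, with $(C_j+\varepsilon(\mu+D))/(1+\varepsilon)$. If $\mathbf z$ is at least as good as $\mathbf y$ in the new model, then $\mathbf C(\mathbf z)\le\mathbf C((1+2\varepsilon)\mathbf y)$ in the old one. The distortion thus grows by a factor of at most $1+2\varepsilon$.

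## 5 Metric location problems

So far the outcomes have been arbitrary. In a *metric $p$-facility problem*, $m$ unweighted clients and finitely many candidate sites lie in a space with metric $d$. Every nonempty set of at most $p$ sites is a feasible pattern, and each outcome is the distance to the nearest facility. Facilities can now be exchanged between patterns, which may reduce the distortion.

For $p=1$, every model has distortion at most 3, by a standard argument (see Han et al. 2023 for related bounds). A solution set contains a median $c$, with outcomes $\mathbf z$. For any site $a$ with outcomes $\mathbf y$, we have $d(a,c)\le\mu(\mathbf y)+\mu(\mathbf z)\le2\mu(\mathbf y)$. Hence $\mathbf z\le\mathbf y+2\mu(\mathbf y)\mathbf e\preceq_e3\mathbf y$.

With three facilities, on the other hand, the metric saves at most a constant factor.

**Theorem 4** *Let $\mathbf C$ be a model on $U_m$ with equitably consistent criteria, and let $3\le p\le m/4$. Its distortion on $p$-facility problems on the real line is at least $K(\mathbf C)/24$.*

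*Proof* We may assume $K(\mathbf C)>24$. Take any witness $(c\mathbf 1_\beta,\mathbf y^{s,t},\beta)$ for a number $K>24$, with $\beta=k/m$. Then $k<m/24$ by (4), and $c\beta\ge K(s+t\beta)$. Put $u=2ms$, $v=6t$ and $h=c/4$, so that $h>v$.

Place the clients as follows:

- one at $-u$;
- $k$ at each of $v+h$ and $v+2h$;
- one at each of the $p-3$ remote points $v+2h+ikh$, $i=1,\dots,p-3$;
- the rest, split as evenly as possible, at $0$ and $v$.

The rest number at least $2m/3+2$, so each of the last two groups has at least $m/3$ clients. The sites are the client points.

Consider a pattern whose outcomes $\mathbf x$ satisfy $\bar\theta_k(\mathbf x)<kh$. It must contain $v+h$, $v+2h$ and all the remote points. Its one remaining facility $f\in\{-u,0,v\}$ must satisfy $|f|<h$.

Some outcome is at least $u$: at the point $0$ if $f=-u$, and at $-u$ otherwise. At least $m/3$ outcomes are at least $v$: at the point $0$ if $f=v$, and at $v$ otherwise. Hence, for $\gamma\in B$,

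$$L_{\mathbf x}(\gamma)\ge\max\{u/m,\,v\gamma/3\}\ge s+t\gamma,$$

that is, $\mathbf y^{s,t}\preceq_e\mathbf x$.

The pattern made of $-u$, $0$, $v$ and the remote points has outcomes $\mathbf z\preceq_e3h\mathbf 1_\beta=\frac34c\mathbf 1_\beta$. Therefore

$$\mathbf C(\mathbf z)\le\mathbf C(c\mathbf 1_\beta)\le\mathbf C(\mathbf y^{s,t})\le\mathbf C(\mathbf x),$$

with $\mu(\mathbf z)<\mu(\mathbf x)$. So $\mathbf x$ is dominated in the model, and every solution has $\bar\theta_k\ge kh$.

However, the pattern made of $0$, $v+h$, $v+2h$ and the remote points has

$$\bar\theta_k\le u+kv\le6m(s+t\beta)\le24kh/K.$$

Thus the distortion is at least $K/24$, and Lemma 1 completes the proof. □

The case of two facilities is intermediate. It calls for measures that average several conditional semideviations.

**Theorem 5** *Let $N\ge2$ be the least integer with $N^{rN}\ge m$.*

(i) *Let $k_i=\min\{N^i,m-1\}$. The regular model with the measures*

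$$\varrho_j=\frac1N\sum_{i=(j-1)N}^{jN-1}\Delta_{k_i/m},\qquad j=1,\dots,r,$$

*has distortion at most $23N+5$ on metric two-facility problems.*

(ii) *Every regular model on $U_m$ with $r$ measures has distortion at least $N/301$ on two-facility problems on the real line.*

*Proof* (i) Let a pattern $\{a,b\}$, possibly with $a=b$, have outcomes $\mathbf y$, and write $\mu=\mu(\mathbf y)$. Let $J$ be the set of clients strictly closer to $b$ than to $a$. We name the sites so that $n=|J|\le m/2$.

Every pattern $X$ with outcomes $\mathbf x$ satisfies $d(a,X)\le y_i+x_i$ for $i\notin J$. Summing over these clients shows that

$$\mu(\mathbf x)\le\mu\quad\Rightarrow\quad d(a,X)\le4\mu. \tag{10}$$

Let $\{a',b\}$, with outcomes $\mathbf y'$, have the least mean among the patterns containing $b$. Any solution set contains a pattern $Z=\{c,c'\}$ whose outcomes satisfy $\mathbf C(\mathbf z)\le\mathbf C(\mathbf y')$. By (10), we may assume $d(a,c)\le4\mu$. If $n=0$, then $\mathbf z\le\mathbf y+4\mu\mathbf e\preceq_e5\mathbf y$.

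Otherwise, put $\tau=\bar\theta_n(\mathbf y)/n\ge\mu$ and $\delta=d(b,Z)$. We have $z_i\le y_i+4\mu$ outside $J$ and $z_i\le y_i+\delta$ on $J$. Hence, for every $k$,

$$\bar\theta_k(\mathbf z)\le\bar\theta_k(\mathbf y)+4k\mu+\delta\min\{k,n\}.$$

Both $k\mu$ and $\tau\min\{k,n\}$ are at most $\bar\theta_k(\mathbf y)$. It therefore suffices to prove that $\delta\le23N\tau$.

Suppose that $\delta>23N\tau$. Since $z_i\ge\delta-y_i$ on $J$,

$$\sum_{i\in J}z_i\ge n(\delta-\tau). \tag{11}$$

*Case 1: $d(c,c')>10\tau$.* Let $\mathbf x$ be the outcomes of $\{c,b\}$. Then $\mathbf x\le\mathbf y+4\tau\mathbf e$, and $x_i\le y_i$ on $J$. A client with $x_i>z_i$ is served by $c'$ in $Z$. As $d(c',b)\ge\delta>10\tau$, such a client has

$$2x_i>x_i+z_i\ge d(c',\{c,b\})>10\tau,$$

and hence $y_i>\tau$. There are fewer than $n$ such clients, so their outcomes in $\mathbf x$ total at most $\bar\theta_n(\mathbf x)\le5n\tau$. Together with (11), this gives

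$$\sum_i(x_i-z_i)\le5n\tau+n\tau-n(\delta-\tau)<0.$$

Thus $\mu(\mathbf x)<\mu(\mathbf z)\le\mu(\mathbf y')$, contrary to the choice of $\mathbf y'$.

*Case 2: $d(c,c')\le10\tau$.* Since $d(a,b)\ge\delta-4\mu>4\mu$, applying (10) to $\{a',b\}$ gives $d(a,a')\le4\mu$. Hence $\mathbf y'\le\mathbf y+4\tau\mathbf e$ and $\bar\theta_n(\mathbf y')\le5n\tau$. Both $c$ and $c'$ lie within $18\tau$ of $a'$, so $\mathbf y'\le\mathbf z+18\tau\mathbf e$. For every $k$ we therefore have

$$\bar\theta_k(\mathbf z)/k-\bar\theta_k(\mathbf y')/k\ge-18\tau.$$

Some $k=k_i$ with $0\le i<rN$ satisfies $k\le n\le Nk$. For this $k$, (11) shows that the same difference is at least $\delta-\tau-5N\tau$. The criterion $C_j$ containing the index $i$ is an average of $N$ conditional means, so

$$N\big(C_j(\mathbf z)-C_j(\mathbf y')\big)\ge\delta-\tau-5N\tau-18(N-1)\tau>0.$$

This contradicts $\mathbf C(\mathbf z)\le\mathbf C(\mathbf y')$.

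(ii) We may assume $N\ge302$. Put $h=\lfloor(N-2)/20\rfloor$ and $q=20h$. Then $h\ge15$, $h\ge N/22$, and

$$m>(N-1)^{r(N-1)}\ge20\,q^{rq}.$$

The functions $G_j(n)=C_j(\mathbf 1_{n/m})$, $j=0,\dots,r$, are nondecreasing with values in $[0,1]$. Their increments along $1,q,\dots,q^{rq}$ total at most $r+1\le2r$. Hence some $n=q^i$ with $0\le i<rq$ satisfies

$$G_j(qn)-G_j(n)\le2/q\quad\text{for all }j=0,\dots,r. \tag{12}$$

Place $n$ clients at $-8h$ and $k=(q-1)n$ clients at $4h$. Split the rest as evenly as possible between $0$ and $10$. As $qn\le m/20$, each of these two points receives at least $0.45m\ge k$ clients. The sites are the integers in $[-8h,4h]$.

Consider a pattern whose outcomes $\mathbf x$ satisfy $\bar\theta_k(\mathbf x)<2hk$. It has one facility $f$ with $|f|<2h$ and the other beyond $2h$. Put $u=\max\{-f,0\}$ and $u'=\min\{u,10\}$. The clients at $-8h$ have outcomes at least $8h-u$. The outcomes at the points $0$ and $10$ add up to at least

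$$|f|+\min\{|10-f|,20\}\ge2u'+10.$$

The clients not at $-8h$ thus have average outcome at least $0.45(2u'+10)\ge u'+2$.

Let $l=u'+1$ and $H=8h-u-1\ge6h$, so that $0<H-l<8h$. Replacing the outcomes of the clients not at $-8h$ by their average cannot increase a consistent criterion. By regularity,

$$C_j(\mathbf x)\ge1+l+(H-l)G_j(n).$$

In the pattern $\{-u-1,10\}$, the $qn$ clients at $-8h$ and $4h$ have outcomes at most $H$, and all others have outcomes at most $l$. By (12), its outcome vector $\mathbf z$ satisfies

$$C_j(\mathbf z)\le l+(H-l)G_j(qn)\le C_j(\mathbf x)-1+16h/q<C_j(\mathbf x)$$

for every $j$. So $\mathbf x$ is dominated in the model, and every solution has $\bar\theta_k\ge2hk$.

The pattern $\{0,4h\}$ has $\bar\theta_k\le8hn+10k\le11k$. The distortion is therefore at least $2h/11\ge N/121$. □

For fixed $r$, the number $N$ is of order $\log m/\log\log m$. Combining Theorems 4 and 5 with Corollary 2 gives the following classification.

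**Corollary 3** *For fixed $r$, the least distortion of a regular model with $r$ measures on metric $p$-facility problems with $m$ clients is:*

1. *at most 3 for $p=1$;*
2. *of order $\log m/\log\log m$ for $p=2$;*
3. *of order $m^{1/(2r+1)}$ for $3\le p\le m/4$.*

*The lower bounds hold already on the real line.*

## 6 Concluding remarks

Equitable consistency protects a mean-equity model from selecting inferior locations, but it does not prevent the model from overlooking good ones. The distortion measures this second risk, and it separates measures that consistency treats alike. In particular, the mean absolute difference, although strongly consistent, has a worst case little better than that of the mean alone. Conditional semideviations at geometrically spaced levels are optimal among regular measures on the weighted domain. When high accuracy is required, giving up translation invariance allows far fewer criteria without losing convexity or consistency.

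Our results are worst-case statements about complete solution sets. They do not bound the size of these sets or the effort of computing them. The constants in Sect. 5 have not been optimized, and the two-facility lower bound is proved only for regular models. Whether other consistent criteria achieve a smaller order for two facilities remains open.
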